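# Iterated Weisfeiler-Lehman Embedding Saturates after $n\pm O(\sqrt n)$ Label Expansions in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Weisfeiler-Lehman (WL) embedding represents a graph by summing trainable vectors attached to expanded node labels. Its capacity under a linear classifier is measured by the maximum dimensionality of this sum, which can be raised by repeating the label expansion. We determine how long this improvement can continue. For undirected node-labeled graphs with at most $n$ nodes and unrestricted embedding dimension, the worst-case number of expansions after which the maximum dimensionality stops growing lies between $n-6\sqrt n$ and $n+2\sqrt n+4$. The upper bound is asymptotically half the depth needed to distinguish individual nodes across graphs. It implies that, on these graphs, WL embedding with $n+O(\sqrt n)$ expansions reproduces exactly the sum readout of any message passing network, however deep. The lower bound holds for planar graphs of maximum degree three with a single label.

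## 1 Introduction

Many models for molecular graphs compute a vector at each atom, add these vectors, and apply a linear predictor. What such a model can fit depends on the linear relations among the sums. Even if it gives three molecules three different representations, it cannot classify them freely when one representation is the average of the other two.

Ishiguro, Oono and Hayashi [5] measure this capacity by the *maximum dimensionality*, the largest dimension that the readouts of a set of graphs can span. They bound it for WL embedding, which assigns a vector to each pair of a node label and a multiset of neighboring labels. They also propose to iterate this label expansion, and they study the iteration experimentally. It is natural to ask how many expansions can be useful.

For graphs with at most $n$ nodes, two related thresholds are known [7]. About $n$ expansions are needed to tell two *graphs* apart, and about $2n$ are needed to tell apart two *nodes* of different graphs. The threshold for maximum dimensionality lies between them. Neither result determines it, because a linear relation can involve many graphs that are already pairwise distinguished.

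In this paper we show that the threshold is $n\pm O(\sqrt n)$. Our main contribution is the upper bound. We order graphs lexicographically by the expanded labels they contain. We then find, in each connected graph, a node whose label after $n+O(\sqrt n)$ expansions occurs in no later graph. The counts of these labels form a triangular matrix, so further expansions cannot raise the rank, although they may go on separating nodes for almost $n$ more rounds. An example built from rings and paths shows that the leading term cannot be reduced.

**Notation.** Graphs are finite, simple and undirected, and each node $x$ has a label $\ell_x\in\{1,\dots,K\}$. No bound below depends on $K$. We write $N(x)$ for the set of neighbors of $x$, $N[X]$ for a set $X$ together with its neighbors, and $\operatorname{dist}$ for shortest-path distance. Multisets are written $\{\!\{\cdot\}\!\}$. Throughout,
$$T_n=\lfloor n+2\sqrt n\rfloor+4 .$$

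## 2 Related Work

**Depth of the WL Algorithm.** On one $n$-node graph, the partition computed by the WL algorithm stabilizes within $n-1$ rounds, and this can be tight [6]. Comparing nodes of different graphs takes longer. Building on Angluin [1] and answering a question of Norris [11], Krebs and Verbitsky [7] showed that $2n-1$ rounds suffice and that $2n-16\sqrt n$ may not. Their graphs also need $(1-o(1))n$ rounds to be distinguished from each other, which already gives the leading term of our lower bound. Section 5 adapts their chain construction to graphs that are distinguished at once but remain linearly dependent.

Boldi and Vigna [2] recover the minimum base of a network at a depth equal to its size plus its diameter. Using this idea at a central node gives an upper bound of about $3n/2$ for our problem (Section 4). This is the best bound we know how to obtain from earlier work.

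**WL Algorithm and Graph Neural Networks.** The state of a node after $L$ message passing layers is determined by its WL label after $L$ rounds [9, 13]. D'Inverno et al. [3] use $2n-1$ layers for universal approximation of node functions that respect WL equivalence. They note that $n$ layers suffice for graph functions, where the readout may be nonlinear. Morris et al. [10] relate the VC dimension of networks with such readouts to the number of graphs that WL distinguishes. Linear prediction from WL histograms is the setting of the WL subtree kernel [12], whose margins were studied by Franks et al. [4]. Our result concerns the rank of these histograms.

**Lyndon Words.** The lexicographically least rotation of a primitive word is unbordered [8]. It therefore occurs in no other primitive cyclic word of at most the same length. This classical fact suggested our search for a triangular system of labels, although the proof for graphs is different.

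## 3 Iterated WL Embedding

We call expanded labels *colors*. They are defined, with the same names in all graphs, by
$$c_0(x)=\ell_x,\qquad c_{t+1}(x)=\bigl(c_t(x),\{\!\{c_t(y):y\in N(x)\}\!\}\bigr). \tag{1}$$
Let $S_t(G)$ be the set of round-$t$ colors in $G$, and let the *histogram* $\eta_t(G)$ count the nodes of each such color. WL embedding with $T$ expansions assigns a vector $\theta_\gamma\in\mathbb R^d$ to each round-$T$ color $\gamma$. Its sum readout is
$$\bar h_\theta(G)=\sum_{x}\theta_{c_T(x)}=\sum_\gamma \eta_T(G)_\gamma\,\theta_\gamma . \tag{2}$$

### 3.1 Combining with Message Passing

A message passing layer computes the new state of a node as a fixed function of its current state and the multiset of its neighbors' states. After $T$ expansions and $L$ such layers, the state is a function of $c_{T+L}$. The sum readout of the combined model therefore has the form (2), with $T+L$ in place of $T$.

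### 3.2 Types of Graphs

Two graphs have the same *type* if $S_t(G)=S_t(H)$ for every $t$. The following standard fact describes linear relations that no number of expansions removes.

**Lemma 1.** *If $G$ and $H$ are connected and have the same type, then $\eta_t(G)/|G|=\eta_t(H)/|H|$ for all $t$, where $|G|$ is the number of nodes.*

*Proof.* Choose $r\ge t$ such that the round-$r$ partition of the disjoint union is stable. Then every node of color $\alpha$, in either graph, has the same number $a(\alpha,\beta)$ of neighbors of color $\beta$. By counting edges, both round-$r$ histograms satisfy $\eta_\alpha a(\alpha,\beta)=\eta_\beta a(\beta,\alpha)$. By connectivity, these equations determine $\eta$ up to scale. Summing over colors gives the claim for round $t$. ∎

### 3.3 Ordering Colors and Types

Order the round-$0$ colors as integers. Order the round-$(t+1)$ colors by their first entries, and break ties by comparing their multisets lexicographically, listed in decreasing order. A strict inequality between the colors of two nodes then persists in later rounds. The order is also monotone in the following sense.

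> **(M)** Suppose $c_t(x)\ge c_t(x')$ and the neighbors of $x$ can be paired bijectively with those of $x'$ so that $c_t(y)\ge c_t(y')$ in each pair. Then $c_{t+1}(x)\ge c_{t+1}(x')$, with equality exactly when all these inequalities are equalities.

For graphs of different types, take the first round $t$ with $S_t(G)\ne S_t(H)$ and the least color that belongs to just one of these sets. Write $G\lhd H$ if this color belongs to $G$. This lexicographic rule orders the types linearly.

## 4 Analysis

We use the capacity measure of [5], allowing any embedding dimension.

**Definition 2.** For a finite set $\mathcal G$ of graphs, the *maximum dimensionality* after $T$ expansions is
$$\mathrm{MD}_T(\mathcal G)=\max_{d,\theta}\ \dim\operatorname{span}\{\bar h_\theta(G):G\in\mathcal G\}.$$
The *saturation depth* $T^*(n)$ is the least $T$ such that $\mathrm{MD}_L(\mathcal G)=\mathrm{MD}_T(\mathcal G)$ for all $L\ge T$ and all sets $\mathcal G$ of graphs with at most $n$ nodes.

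By (2), $\mathrm{MD}_T(\mathcal G)$ is the rank of the histograms $\eta_T(G)$, $G\in\mathcal G$. It is nondecreasing in $T$.

**Theorem 3.** *For all $n,K\ge1$,*
$$n-6\sqrt n\;<\;T^*(n)\;\le\;n+2\sqrt n+4 .$$
*More precisely:*

*(a) For $T\ge T_n$, connected graphs with at most $n$ nodes and pairwise different types have linearly independent histograms $\eta_T$.*

*(b) For $n\ge25$, there are connected planar graphs $G,G',G''$ of pairwise different types, each with at most $n$ nodes, maximum degree three and a single label, such that*
$$\eta_T(G)+\eta_T(G'')=2\eta_T(G')\qquad\text{for all }T\le n-6\sqrt n+6 .$$

Part (b) is proved in Section 5. Part (a) rests on the next theorem, whose proof is in the Supplementary Material.

**Theorem 4.** *Every connected graph $G$ with at most $n$ nodes has a node $v$ with the following property. If a graph $H$, of any size, has a node of color $c_{T_n}(v)$, then either $H$ has the same type as $G$ or $H\lhd G$.*

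*Proof of Theorem 3(a) and of the bounds on $T^*$.* List the graphs as $G_1\lhd\dots\lhd G_q$, and let $v_i$ be the node that Theorem 4 gives for $G_i$. The color $c_T(v_i)$ occurs in $G_i$ and in no $G_j$ with $j>i$. These $q$ coordinates of the histograms form a triangular matrix with positive diagonal. This proves (a).

Now choose one representative of each type of connected graph with at most $n$ nodes. By (a), for every $L$ there is a linear map $\Psi_L$ such that
$$\eta_L(G)=\Psi_L\,\eta_{T_n}(G) \tag{3}$$
holds for the representatives. Lemma 1 extends (3) to all connected graphs with at most $n$ nodes, and summing over components extends it to disconnected ones. Hence $T^*(n)\le T_n$.

The three graphs in (b) have rank at most two in the stated range, and rank three in round $T_n$. This gives the lower bound for $n\ge25$. For $n<25$ that bound is negative. ∎

**Corollary 5.**

*(a) For every message passing network of any depth, WL embedding with $T_n$ expansions and the same output dimension can reproduce its sum readout exactly on all graphs with at most $n$ nodes.*

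*(b) On connected graphs with exactly $n$ nodes that the WL algorithm distinguishes pairwise, the WL subtree kernel with $T_n$ iterations has a positive definite Gram matrix.*

*Proof.* The readout of an $L$-layer network is linear in $\eta_L$, so (3) gives (a). The graphs in (b) have different types by Lemma 1. Their Gram matrix is the sum of the Gram matrices of $\eta_0,\dots,\eta_{T_n}$, and the last summand is positive definite. ∎

**Choosing the node.** A direct argument takes $v$ to be a center of $G$. If a connected graph $H$ with at most $n$ nodes contains the color $c_{n+\lfloor n/2\rfloor}(v)$, then $S_n(G)\subseteq S_n(H)$. Since $H$ is stable by round $n-1$, the two graphs have the same type. This argument pays $n$ rounds for refinement and another $n/2$ for the results to travel to $v$.

To prove Theorem 4, we pay for both with the at most $n-1$ splits of color classes. The accounting fails only where identical pendant parts of the graph are being separated. There we allow $v$ to overlook the part with the greatest colors. If $H$ first deviates from $G$ in an overlooked part, then $H$ contains a smaller new color, and so $H\lhd G$.

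## 5 Example: Synthetic Graphs

We prove Theorem 3(b). As in [7], the graphs are periodic chains that look homogeneous except for a single leaf.

Fix $b\ge2$, and call a path with $b$ edges a *link*. To build $G_m$, take one node (the leaf), $m$ four-cycles and one six-cycle. Mark two opposite nodes on each four-cycle and three pairwise nonadjacent nodes on the six-cycle. Join the leaf, the four-cycles and the six-cycle in a row by $m+1$ links, attached to the cycles at distinct marked nodes. Join the two remaining marked nodes of the six-cycle by one more link. Give all nodes the same label. The graph $G_m$ is connected and planar, has maximum degree three, and has $(m+2)(b+3)-1$ nodes.

The *kind* of a node on a link is its distance along the link to the nearer end. Unmarked cycle nodes have kind $*$. For every node except the leaf, its kind determines the multiset of kinds of its neighbors.

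The *level* of a node is its distance from the leaf. The six-cycle of $G_m$ begins at level $D=(m+1)b+2m$. In $G_m$, $G_{m+1}$ and $G_{m+2}$, a level below $D$ determines the kinds and levels of the neighbors, in the same way in all three graphs.

Put $\kappa_t(x)=(\mathrm{kind}(x),\min\{\mathrm{level}(x),t\})$. We claim that $\kappa_t$ determines $c_t$ across the three graphs for $t\le D$. This is clear for $t=0$. For the inductive step, let $t<D$. It suffices that $\kappa_{t+1}(x)$ determines the multiset of values of $\kappa_t$ on $N(x)$. If $x$ has level at most $t$, this follows from the preceding paragraph. Otherwise $x$ is not the leaf and all its neighbors have level at least $t$, so the kind of $x$ determines the multiset.

The nodes of level below $t$ are the same in the three graphs, and the total number of nodes of each kind is an affine function of $m$. Therefore
$$\eta_t(G_m)+\eta_t(G_{m+2})=2\eta_t(G_{m+1})\qquad(t\le D).$$
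The graphs have different sizes, and each has exactly one node of degree one. Their round-$1$ histograms are thus not proportional, and their types differ by Lemma 1.

Finally, let $a=\lfloor\sqrt n\rfloor\ge5$, $m=a-4$ and $b=a-3$. The largest of the three graphs has $a^2-1$ nodes, and $D=a^2-4a+1>n-6\sqrt n+6$. ∎

By Section 3.1, if $T+L\le n-6\sqrt n+6$, no model with $T$ expansions, $L$ message passing layers, sum readout and a linear classifier can separate $G_{m+1}$ from both $G_m$ and $G_{m+2}$.

## 6 Conclusion

We have shown that iterating the label expansion can raise the maximum dimensionality on graphs with at most $n$ nodes for $n-O(\sqrt n)$ rounds, and never for more than $n+O(\sqrt n)$ rounds. In the worst case, linear independence therefore takes asymptotically no longer than pairwise distinction. These results concern exact representation and give no bound on the size of the embedding weights. We have not determined the second-order term of $T^*(n)$. In particular, we do not know whether $T^*(n)\le n+O(1)$.

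---

# Supplementary Material: Proof of Theorem 4

Section A defines the pendant parts that may be overlooked. Section B counts splits of color classes, and Section C uses this count to find the node $v$. Section D shows that $v$ has the required property.

## A The Quotient and Its Branches

Identify the nodes of $G$ that have equal colors in every round, and call the resulting classes *vertices*. They form a set $V$ with $|V|\le n$. Every node in a class $x$ has the same number $a(x,y)$ of neighbors in a class $y$, and $a(x,y)>0$ if and only if $a(y,x)>0$. Joining $x$ to $y$ when $a(x,y)>0$ gives a connected graph $Q$, possibly with loops. Recursion (1) holds in $Q$ when neighbors are counted with multiplicities $a(x,y)$. From now on, distances and neighborhoods of vertices refer to $Q$.

A partition of $V$ is *equitable* if any two vertices in one part have equally many neighbors, with multiplicity, in each part. By induction on the round, such vertices keep equal colors forever if the partition refines the labeling. Hence:

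> **(E)** An equitable partition of $V$ that refines the labeling consists of singletons.

A *$t$-class* is the set of all vertices of one round-$t$ color. For $U\subseteq V$, let $k_t(U)$ be the number of round-$t$ colors on $U$. Let $s(x)$ be the first round in which the class of $x$ is a singleton, so that $s(x)\le n-1$. Order the vertices by their round-$n$ colors. Let $o$ be the least vertex, and put $\lambda(x)=\operatorname{dist}(o,x)$.

**Definition 6.** A component $P$ of $Q-z$ is a *$t$-branch with root $z$* if

- **(B1)** $s(z)\ge t$, and $c_t$ is injective on $P\cup\{z\}$;
- **(B2)** every $y\in P$ is the greatest vertex of its $t$-class and satisfies $s(y)=t+\operatorname{dist}(y,z)$.

Let $Y$ be the union of all $t$-branches, over all $t\ge0$.

**Lemma 7.** *(a) The least vertex of a class with at least two vertices is not in $Y$, and $o\notin Y$.*

*(b) Every component of $Q[Y]$ is a branch whose root is not in $Y$.*

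*Proof.* (a) Let $y$ lie in a $t$-branch. Then $s(y)-1\ge t$, and the $(s(y)-1)$-class of $y$ contains another vertex $y'$. By (B2), $y'<y$. The vertex $y'$ lies in every nonsingleton class that contains $y$.

(b) Since $o\notin Y$, a branch $P$ with root $z$ satisfies $\lambda(y)=\lambda(z)+\operatorname{dist}(y,z)$ for $y\in P$. Suppose $z$ lies in a branch $P'$ with root $z'$. Then $\lambda(z')<\lambda(z)$, so the connected set $P\cup\{z\}$ avoids $z'$ and is contained in $P'$. Thus an inclusion-maximal branch has its root outside $Y$. Since the root is its only outside neighbor, it is a component of $Q[Y]$. ∎

Let $\pi:V\to V\setminus Y$ send each component of $Q[Y]$ to its root and fix all other vertices. By Lemma 7(b), $\pi$ does not increase distances, and
$$\pi(N[D])=\pi(D)\qquad\text{for }D\subseteq Y. \tag{4}$$

## B Counting Splits

A *$t$-configuration* is a family of nonempty sets $D_1,\dots,D_q\subseteq V$, called *cells*, with the following properties:

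- the sets $U_i=N[D_i]$ are pairwise disjoint;
- the set $X=\bigcup_iD_i$ is a union of nonsingleton $t$-classes;
- $c_t$ is injective on $\partial X=N[X]\setminus X$.

In particular, $U_i\cap X=D_i$, and the round-$t$ color of a vertex of $\partial X$ occurs only once in $N[X]$.

**Lemma 8.** *For every $t$-configuration with $t\ge1$,*
$$k_t(N[X])-k_{t-1}(N[X])\;\ge\;\#\{i:D_i\not\subseteq Y\}.$$

*Proof.* Call distinct indices $i,j$ *linked* if $U_i$ and $U_j$ share a round-$(t-1)$ color. For a set $I$ of indices, put
$$U_I=\bigcup_{i\in I}U_i,\qquad g(I)=k_t(U_I)-k_{t-1}(U_I).$$
The left side of the lemma is the sum of $g(I)$ over the components $I$ of the link graph. Fix such a component. It suffices to show that either $g(I)\ge|I|$, or $g(I)=|I|-1$ and some cell of $I$ lies in $Y$.

*Step 1: if $g(\{i\})=0$, then $c_{t-1}$ is injective on $U_i$.* In this case $c_{t-1}$ and $c_t$ partition $U_i$ in the same way, and the vertices of $U_i\setminus D_i$ are singleton parts. Extend this partition to $V$ by singletons. Two distinct vertices in one part lie in $D_i$, have the same round-$t$ color, and have all their neighbors in $U_i$. So the partition is equitable, and (E) gives the claim.

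If $I=\{i\}$, the whole $t$-class of any vertex of $D_i$ lies in $D_i$. Step 1 then gives $g(I)\ge1$. Assume from now on that $|I|\ge2$.

*Step 2: $g(I)\ge|I|-1$, and equality implies $g(I')=|I'|-1$ for every nonempty connected $I'\subseteq I$.* For $f:U_I\to\mathbb R$, define
$$(\Delta f)(x)=\begin{cases}\sum_y a(x,y)\,\bigl(f(y)-f(x)\bigr),&x\in X,\\ f(x),&x\in\partial X.\end{cases}$$
Every component of $Q[D_i]$ has a neighbor in $\partial X$, because $Q$ is connected and there are at least two cells. If $\Delta f=0$, a positive maximum or negative minimum of $f$ would propagate along edges to $\partial X$, where $f=0$. Hence $\Delta$ is injective.

Let $F_I$ be the space of functions on $U_I$ that depend only on $c_t$. Let $E_I$ be the sum of two spaces: the functions that depend only on $c_{t-1}$, and the functions that are constant on each $U_i$. Since $I$ is connected, these two spaces intersect in the constants. Thus
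$$\dim E_I=k_{t-1}(U_I)+|I|-1,\qquad \dim F_I=k_t(U_I).$$
For $f\in E_I$ and $x\in X$, the color $c_t(x)$ determines $(\Delta f)(x)$. The colors on $\partial X$ are unique in $N[X]$. Therefore $\Delta E_I\subseteq F_I$, which gives the inequality.

Equality means $\Delta E_I=F_I$. Restriction to $U_{I'}$ commutes with $\Delta$, maps $E_I$ onto $E_{I'}$, and maps $F_I$ onto $F_{I'}$. So $\Delta E_{I'}=F_{I'}$, and the same dimension count gives $g(I')=|I'|-1$.

For the rest of the proof, assume $g(I)=|I|-1$. By Steps 1 and 2, $c_{t-1}$ is injective on each $U_i$ with $i\in I$. For linked $i,j$ we have $g(\{i,j\})=1$. Hence exactly one pair $(z,z')\in U_i\times U_j$ has equal colors in round $t-1$ and different colors in round $t$. Call it the *split pair* of the link, and direct the link toward the side with the greater color.

*Step 3: the directed link graph on $I$ has a sink.* Otherwise take a shortest directed cycle $I'$. It has no chord. It has $|I'|$ links while $g(I')=|I'|-1$, so two of its split pairs lie in the same $(t-1)$-class. This class meets at least three of the sets $U_i$, $i\in I'$, and their indices are pairwise linked. So the cycle is a triangle, and each of its three sets has exactly one vertex in the class.

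The two links are consecutive, so these vertices can be numbered to give $c_t(z_1)<c_t(z_2)<c_t(z_3)$. Then $(z_1,z_3)$ is the split pair of the third link, which points against the cycle. This is a contradiction.

*Step 4: the cell $D_i$ of a sink lies in $Y$.* Let $x\in D_i$, and let $x'$ be any other vertex of its $t$-class. Then $x'\in D_j$ for some $j$ linked to $i$. Let $(z,z')$ be the split pair of this link. Then $c_t(z)>c_t(z')$ and $x\ne z$.

Let $W$ be the set of $y\in U_i$ whose round-$(t-1)$ color occurs in $U_j$, and let $y'$ be the unique vertex of $U_j$ with that color. If $y\in W\setminus\{z\}$, then $c_t(y)=c_t(y')$. It follows that $y\in D_i$ and $y'\in D_j$, that $N(y)\subseteq W$, and that $w\mapsto w'$ pairs the neighbors of $y$ with those of $y'$, with multiplicities. In particular, the component $P$ of $Q-z$ that contains $x$ lies in $W\cap D_i$.

By induction on $r\ge t$, using (M) on $P$ and persistence of the strict inequality at $z$, every $y\in P\cup\{z\}$ satisfies
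$$c_r(y)\ge c_r(y'),\quad\text{with strict inequality exactly when } r\ge t+\operatorname{dist}(y,z). \tag{5}$$
Since $x$ and $x'$ were arbitrary, every vertex of $D_i$ is the greatest of its $t$-class. Thus $o\notin D_i$, and $\operatorname{dist}(y,z)=\lambda(y)-\lambda(z)$ on $P$.

Now, for the given $x$, choose $x'$ so that $\lambda(z)$ is least. We claim that $P$ is a $t$-branch. Condition (B1) holds because $P\cup\{z\}\subseteq U_i$ and $c_{t-1}(z)=c_{t-1}(z')$. For $y\in P$, (5) gives $s(y)\ge t+\operatorname{dist}(y,z)$.

Suppose this inequality is strict. Apply the construction above to $y$ and a vertex that shares its color through round $s(y)-1$. By (5), the resulting $\tilde P$ and $\tilde z$ satisfy $\operatorname{dist}(y,\tilde z)>\operatorname{dist}(y,z)$, so $\lambda(\tilde z)<\lambda(z)$. Then $\tilde z\notin P$, and hence $x\in P\subseteq\tilde P$. So $\tilde z$ also arises from some choice of $x'$, contrary to minimality. This proves (B2), and $x\in Y$. ∎

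## C Finding the Node

**Lemma 9.** *There is a vertex $v$ such that $\operatorname{dist}(v,x)+s(x)\le n+2\sqrt n$ for every $x\notin Y$.*

*Proof.* Let $B=\lceil\sqrt n\rceil$ and $\delta_t=k_{t+1}(V)-k_t(V)$. Since $\sum_t\delta_t\le n-1$, there is a residue class modulo $B$ on which the $\delta_t$ sum to at most $(n-1)/B$. Call the rounds in this residue class *checkpoints*.

*Constructing configurations.* We build a $t$-configuration with union $X_t$ for $t=n,n-1,\dots,0$, beginning with the empty one. To pass from $t+1$ to $t$, we perform four steps on a family of disjoint sets. The letter $A$ always denotes the union of the current sets.

1. **Grow.** Replace each cell $D$ by $N[D]$.
2. **Seed.** If $t$ is a checkpoint, take each $t$-class that is disjoint from $A$ and splits in round $t+1$. Add two of its vertices, each as a new set.
3. **Close.** Apply the following rules for as long as possible.
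   - (a) If a vertex outside $A$ has a round-$t$ color that occurs in $A$, add it as a new set.
   - (b) If two vertices outside $A$ have the same round-$t$ color and each has a neighbor in $A$, add each to the set of one such neighbor.
4. **Trim and merge.** Delete all vertices with $s(x)\le t$. Then merge sets whose closed neighborhoods intersect, until no such pair remains.

After step 3, $A$ is a union of $t$-classes, and step 4 keeps the nonsingleton ones. No set becomes empty, and $X_{t+1}\subseteq X_t$. Two vertices of $\partial X_t$ with the same round-$t$ color would have been outside $A$ after step 3, so rule (b) would still have applied. The result is therefore a $t$-configuration.

At a checkpoint $t<n$ we have
$$X_t=\{x:s(x)>t\}. \tag{6}$$
To see this, take $A$ after step 3, and partition $V$ into singletons inside $A$ and $t$-classes outside $A$. Let $x\ne x'$ lie in one part. Their class was not seeded, so $c_{t+1}(x)=c_{t+1}(x')$. If one of them had a neighbor in $A$, both would, and rule (b) would apply. So neither has one. The partition is thus equitable, and (E) gives (6).

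*Domination.* Regard the edges of $Q$ as segments of length one. For points $p,p'$ of this metric space and reals $\rho,\rho'$, say that the pair $(p,\rho)$ *dominates* $(p',\rho')$ if $\operatorname{dist}(p,p')+\rho'\le\rho$. This relation is transitive. We call $\rho$ the *radius* of the pair, and we use two facts.

- **(D1)** If $(p,\rho)$ dominates $(x,t)$ and $\operatorname{dist}(x,y)\le1$, then some pair of radius $\rho+\frac12$ dominates both $(p,\rho)$ and $(y,t)$. To obtain it, move $p$ toward $y$ by $\min\{\frac12,\operatorname{dist}(p,y)\}$.
- **(D2)** If $(p_i,\rho_i)$ dominates $(x_i,t)$ for $i=1,2$, and $\operatorname{dist}(x_1,x_2)\le2$, then some pair of radius $\rho_1+\rho_2-t+1$ dominates both $(p_i,\rho_i)$. Indeed, $\operatorname{dist}(p_1,p_2)\le(\rho_2-t+1)+(\rho_1-t+1)$. So a shortest path between them contains a point within $\rho_2-t+1$ of $p_1$ and within $\rho_1-t+1$ of $p_2$.

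*Accounting.* In round $t$ of the construction, we keep for each current set $D$ a pair $(p_D,\rho_D)$ that dominates

- **(I1)** $(\pi(x),t)$ for all $x\in D$;
- **(I2)** $(x,r)$ for all $r>t$ and all $x\in(D\cap X_r)\setminus Y$.

We compare the quantities
$$\Phi=\sum_D(\rho_D-t+1),\qquad J=|A|-k_t(A),$$
which are both zero at the start.

In step 1, the round falls from $t+1$ to $t$. A cell $D\not\subseteq Y$ keeps its pair. Then (I1) holds for $N[D]$ because $\pi$ does not increase distances. Condition (I2) follows from the old (I1) and (I2), since $N[D]\cap X_{t+1}=D$. For a cell $D\subseteq Y$, we lower the radius by one. Then (I1) holds by (4), and (I2) is vacuous.

So step 1 raises $\Phi$ by the number of cells not contained in $Y$. Writing $X=X_{t+1}$, it changes $J$ from
$$|X|-k_{t+1}(X)=|N[X]|-k_{t+1}(N[X])\qquad\text{to}\qquad|N[X]|-k_t(N[X]).$$
By Lemma 8, $J$ rises at least as much as $\Phi$.

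In steps 2 and 3, each new set $\{x\}$ receives the pair $(\pi(x),t)$. Rule (b) uses (D1) twice, and each merge uses (D2), in both cases applied to images under $\pi$. The added vertices lie outside $X_{t+1}$, so they create no requirement under (I2). The changes are as follows.

| Operation | Change in $\Phi$ | Change in $J$ |
|---|---|---|
| Seed one class | $2$ | $1$ |
| Rule (a) | $1$ | $1$ |
| Rule (b) | $1$ | at least $1$ |
| Trim or merge | $0$ | $0$ |

Only seeding raises $\Phi-J$, and at most $\delta_t$ classes are seeded at checkpoint $t$. After round $0$ we therefore have $\Phi\le|X_0|+(n-1)/B$.

*The final pair.* Add each vertex $x\notin X_0$ as a new set with the pair $(\pi(x),0)$. Now $\Phi\le n+(n-1)/B$, and the sets cover $V$. Since $Q$ is connected, (D2) merges all of them without changing $\Phi$. We obtain one pair $(p,\rho)$ with $\rho+1\le n+(n-1)/B$. Let $v$ be a vertex nearest to $p$. For every $x\notin Y$,
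$$\operatorname{dist}(v,x)+r\le n+(n-1)/B\qquad\text{if }r=0\text{ or }x\in X_r .$$
If $s(x)\le B$, take $r=0$. Otherwise take a checkpoint $r$ with $s(x)-B\le r<s(x)$, so that $x\in X_r$ by (6). In both cases,
$$\operatorname{dist}(v,x)+s(x)\le n+\frac{n-1}{B}+B=n+2\sqrt n+\frac{(B-\sqrt n)^2-1}{B}\le n+2\sqrt n .\qquad∎$$

## D Completing the Proof

Let $v$ be given by Lemma 9. Any node of $G$ in the class $v$ will serve for Theorem 4. Put $R=\lfloor n+2\sqrt n\rfloor=T_n-4$, so that
$$\operatorname{dist}(v,x)+s(x)\le R\qquad(x\notin Y). \tag{7}$$
Let $H$ contain the color $c_{T_n}(v)$. Following a shortest path from $v$ and applying (1) at each step shows that $c_r(x)\in S_r(H)$ whenever $\operatorname{dist}(v,x)+r\le T_n$.

Suppose, for a contradiction, that $G\lhd H$. Let $r$ be the first round with $S_r(G)\ne S_r(H)$, and let $\gamma$ be the least color in just one of the two sets. Then $\gamma$ occurs in $G$ and not in $H$. Let $x$ be the least vertex with $c_r(x)=\gamma$. By the preceding paragraph,
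$$\operatorname{dist}(v,x)+r>R+4. \tag{8}$$
We will find a color smaller than $\gamma$ that occurs in $H$ and not in $G$.

*Step 1: $s(x)\le r$ and $r\ge1$.* If $s(x)>r$, then $x\notin Y$ by Lemma 7(a), and (7) contradicts (8). If $r=0$, then $s(x)=0$, so $x\notin Y$ by (B2), and we get the same contradiction.

*Step 2: some $w\in N[x]$ has $s(w)\ge r-1$.* Otherwise $r\ge2$, and every neighbor of $x$ is alone in its $(r-2)$-class. The round-$(r-2)$ color of such a neighbor has exactly one refinement in $S_{r-1}(G)=S_{r-1}(H)$. Take a node $u$ of $H$ with $c_{r-1}(u)=c_{r-1}(x)$. Its neighbors match those of $x$ in round $r-2$, and hence also in round $r-1$. Then $c_r(u)=\gamma$, which is impossible.

*Step 3: $N[x]$ lies in a $t$-branch with $t\le r-2$.* If $w\notin Y$, then
$$\operatorname{dist}(v,x)+r\le\operatorname{dist}(v,w)+s(w)+2\le R+2,$$
contrary to (8). By Lemma 7(b), $w$ therefore lies in a $t$-branch $P$ with root $z\notin Y$, and $x\in P\cup\{z\}$.

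By (B1) and (7), $\operatorname{dist}(v,z)\le R-t$. By (B2), $r\le s(w)+1\le t+\operatorname{dist}(x,z)+2$. Together with (8), these give
$$R+4<\operatorname{dist}(v,x)+r\le R+2\operatorname{dist}(x,z)+2 .$$
Thus $\operatorname{dist}(x,z)\ge2$. It follows that $N[x]\subseteq P$ and $r\ge s(x)\ge t+2$.

*Step 4: $H$ contains a round-$r$ color that is absent from $G$.* Let $x^-\in P$ be a neighbor of $x$ that is closer to $z$. Then $s(x^-)=s(x)-1\le r-1$. Some node of $H$ has color $c_{r-1}(x^-)$, and this node has a neighbor $u$ with $c_{r-2}(u)=c_{r-2}(x)$.

Suppose $c_r(u)=c_r(y)$ for a vertex $y\in V$. Then $y$ has a neighbor of color $c_{r-1}(x^-)$, which can only be $x^-$. Hence $y\in P\cup\{z\}$. Also $c_t(y)=c_t(x)$, because $t\le r-2$. By (B1), $y=x$, so $\gamma$ occurs in $H$, which is impossible. Therefore $c_r(u)\in S_r(H)\setminus S_r(G)$.

*Step 5: $c_r(u)<\gamma$.* By (B2), every $y\in N[x]$ is the greatest vertex of its $t$-class, and hence of its $(r-2)$-class. So $c_{r-1}(y)$ is the greatest refinement of $c_{r-2}(y)$ in $S_{r-1}(G)=S_{r-1}(H)$.

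Taking $y=x$ gives $c_{r-1}(u)\le c_{r-1}(x)$. If this inequality is strict, then $c_r(u)<\gamma$. If it is an equality, the neighbors of $u$ can be paired with those of $x$ so that their round-$(r-2)$ colors agree. In each pair, the round-$(r-1)$ color on the side of $x$ is at least the one on the side of $u$. Then (M) gives $c_r(u)\le\gamma$, and Step 4 excludes equality.

Steps 4 and 5 contradict the choice of $\gamma$. Hence $H$ has the same type as $G$, or $H\lhd G$. This proves Theorem 4. ∎
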